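# $f$-Divergence Inequalities under a Minimum-Mass Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional domination theorem of Sason and Verdú gives the best constant in $D_f(P\|Q)\le K\,D_g(P\|Q)$ when both measures are unrestricted. This paper sharpens it, for the same class of functions $f,g$, when the masses of $Q$ are at least $q$. It suffices to test three-letter pairs with reference masses at least $\frac34q$, or four-letter pairs with reference masses at least $q-q^2$. The factor $\frac34$ and the order $q^2$ are optimal, and there is no two-letter version. When $f''/g''$ is monotone, we obtain nonlinear bounds that are attained for every fixed $Q$ on a finite alphabet.

## I. Basic Definitions

All pairs of probability measures below satisfy $P\ll Q$, and logarithms are natural. We write $Z=\frac{dP}{dQ}(Y)$ with $Y\sim Q$.

**Definition 1.** For a convex $f\colon(0,\infty)\to\mathbb R$ with $f(1)=0$, extended to $0$ by its limit, the *$f$-divergence* is $D_f(P\|Q)=\mathbb E[f(Z)]$.

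**Definition 2.** The *minimum mass* of $Q$ is $Q_{\min}=\inf\{Q(F):Q(F)>0\}$. The *end mass* of $(P,Q)$ is
$$\min\bigl\{\mathbb P[Z=\operatorname{ess\,inf}Z],\ \mathbb P[Z=\operatorname{ess\,sup}Z]\bigr\}.$$

If $Q_{\min}>0$, the space consists of finitely many atoms, which we call letters. The end mass is always at least $Q_{\min}$. It can also be positive on a continuous alphabet, as it is for two shifted Laplace distributions.

**Definition 3.** Suppose that
$$f,g\text{ are convex},\qquad f(1)=g(1)=0,\qquad g(t)>0\text{ for }t\ne1. \tag{1}$$
Set $\kappa=f/g$ and $\bar\kappa=\sup_{t\neq1}\kappa(t)$. For $k\in\{2,3,\dots,\infty\}$ and $0<p\le\frac12$, let
$$\kappa_k(p)=\sup\left\{\frac{D_f(P\|Q)}{D_g(P\|Q)}:\ \text{at most $k$ letters},\ Q_{\min}\ge p\right\}.$$
Ratios are considered only when $0<D_g(P\|Q)<\infty$.

Sason and Verdú [1, Theorem 1], [2, Theorem 1] proved that (1) implies
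$$D_f(P\|Q)\le\bar\kappa\,D_g(P\|Q), \tag{2}$$
and that $\bar\kappa$ is optimal if $f'(1)=g'(1)=0$. Their extremal sequences have $Q_{\min}\to0$. Under the constraint $Q_{\min}\ge q$, the best constant is $\kappa_\infty(q)$, a supremum over alphabets of up to $\lfloor1/q\rfloor$ letters.

Harremoës and Vajda [3] showed that the joint range of two divergences is the convex hull of its binary part. Guntuboyina, Saha and Schiebinger [4] reduced problems with $L$ divergence constraints to $L+2$ letters. Neither reduction controls the masses of the reduced measures. Those masses are also unrestricted in the sharp bounds of Binette [5] and Sason [6].

For a fixed $Q$, sharp results are known for particular comparisons, such as those with total variation [7], [8] and those defining log-Sobolev constants [9], [10]. General comparisons with $\chi^2$ that depend on $Q$ appear in [11], [12].

## II. Domination under a Mass Constraint

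### A. Basic Tool

**Theorem 1.** Assume (1), let $0<q\le\frac14$, and set
$$\kappa^\star(q)=\min\bigl\{\kappa_3(\tfrac34q),\ \kappa_4(q-q^2)\bigr\}.$$

a) On an arbitrary alphabet, every pair with end mass at least $q$ satisfies
$$\frac{D_f(P\|Q)}{D_g(P\|Q)}\le\kappa^\star(q). \tag{3}$$

b) The best constant under $Q_{\min}\ge q$ satisfies
$$\kappa_4(q)\le\kappa_\infty(q)\le\kappa^\star(q)\le\kappa_4(q-q^2)\le\bar\kappa. \tag{4}$$

c) Suppose that $f(0),g(0)<\infty$ and that $\kappa$ extends continuously to $[0,\infty)$. If $\kappa<\bar\kappa$ throughout $[0,1]$, or throughout $[1,\infty)$, then $\kappa^\star(q)<\bar\kappa$.

The proof rests on a decomposition that does not involve $f$ or $g$. Let $\mathcal M_k(p)$ be the set of zero-mean laws on $\mathbb R$ supported on at most $k$ points, each of mass at least $p$.

**Lemma 1.** Let $0<q\le\frac14$ and $a,b>0$. Suppose that
$$\mu=q\delta_{-a}+q\delta_b+(1-2q)\nu \tag{5}$$
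has mean zero, where $\nu$ is a law on at most two points of $[-a,b]$. Then $\mu$ is a finite mixture of laws in $\mathcal M_3(\frac34q)$. It is also a finite mixture of laws in $\mathcal M_4(q-q^2)$.

*Proof:* See Section II-B. ∎

*Proof of Theorem 1:* a) The law of $Z-1$ has the form (5) for some law $\nu$ on $[-a,b]$, with mean $m$, say. It is classical that $\nu$ is a mixture of laws with mean $m$ on at most two points. Indeed, unless $\nu=\delta_m$,
$$\nu=\nu(\{m\})\delta_m+\iint_{y<m<x}\frac{(x-m)\delta_y+(m-y)\delta_x}{\int(z-m)^+\nu(dz)}\,\nu(dy)\,\nu(dx). \tag{6}$$
Thus the law of $Z-1$ is a mixture of laws covered by Lemma 1.

A zero-mean law $\lambda$ on finitely many points of $[-1,\infty)$ is the law of $Z-1$ for the pair $Q'(x)=\lambda(x)$, $P'(x)=(1+x)\lambda(x)$. Also, $g(1+\cdot)$ is finite on $[-a,b]$, since $D_g(P\|Q)<\infty$ and $-a$ is an atom. Hence, if $\kappa_k(p)<\infty$, every $\lambda\in\mathcal M_k(p)$ supported in $[-a,b]$ satisfies
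$$\int f(1+x)\,\lambda(dx)\le\kappa_k(p)\int g(1+x)\,\lambda(dx).$$
Averaging first by Lemma 1 and then by (6) gives (3).

b) This follows from a), Definition 3 and (2).

c) The ratio $D_f/D_g$ is an average of $\kappa(Z)$ with weights proportional to $Q\,g(Z)$. When $P\neq Q$, both sides of $1$ receive positive weight, so the ratio is below $\bar\kappa$. On a given finite alphabet, the pairs with $Q_{\min}\ge p$ form a compact set. The ratio extends continuously to this set, with the value $\kappa(1)<\bar\kappa$ at $P=Q$. Its maximum is therefore below $\bar\kappa$. ∎

**Remark 1.** For $q>\frac14$ there are at most three letters, so $\kappa_\infty(q)=\kappa_3(q)$. If $f'(1)=g'(1)=0$, the binary construction in [2] shows that all the constants in (4) tend to $\bar\kappa$ as $q\downarrow0$. The theorem of Sason and Verdú is thus the limiting case of (4).

**Remark 2.** The decomposition does not enlarge the range of $Z$. If $Z$ is confined to an interval, the suprema in (3) may be confined to it too, which refines the bound for bounded relative information in [1, Theorem 5]. The same argument reduces any affine inequality among several finite $f$-divergences to three or four letters.

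### B. Mixtures of Three-Point and Four-Point Laws

We now prove Lemma 1. Let $p$ be $\frac34q$ or $q-q^2$, and put $\varepsilon=p/(1-p)$. In both cases $p\le q(1-q)$ and $\varepsilon\le q$. Call a law *good* if it is a finite mixture of laws in $\mathcal M_3(p)$.

*Step 1: A zero-mean law on at most three points, whose two extreme points have mass at least $q$, is good.*

We need only treat three points $-a<z<b$ with middle mass $w<p$. The zero-mean law $\lambda_s$ on these points with mass $s$ at $z$ satisfies
$$\lambda_s(-a)=\frac{b-s(b-z)}{a+b},\qquad\lambda_s(b)=\frac{a-s(a+z)}{a+b}. \tag{7}$$
Both masses decrease strictly in $s$. Hence $\frac a{a+b},\frac b{a+b}\ge q$, and $\lambda_0\in\mathcal M_3(p)$. As $\lambda_s$ is affine in $s$, it suffices to find $s\ge w$ with $\lambda_s\in\mathcal M_3(p)$. By reflection, assume $z\ge0$.

If $z\ge\varepsilon a$, take $s=a/(a+z)\ge q$. The only other mass is then $z/(a+z)\ge p$.

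If $z<\varepsilon a$, take $s=p$. Since $p(1+\varepsilon)=\varepsilon$, the masses in (7) are at least $q(1-p)$ and $q(1-\varepsilon)$. Both are at least $q(1-q)\ge p$. This completes Step 1.

We may now assume that
$$\mu=q\delta_{-a}+u\delta_y+v\delta_x+q\delta_b,\qquad-a<y<x<b,\quad u,v>0.$$

*Step 2: An inner point far from zero.*

Put $c=qb/(1-q)$. The measure $\mu-q\delta_b$ has barycenter $-c$. Suppose that $y\le-c$, which forces $x>-c$. Apply (6) to the normalization of this measure, and then restore the atom at $b$. This writes $\mu$ as a mixture of zero-mean laws $\mu_1$ on $\{-a,x,b\}$ and $\mu_2$ on $\{y,x,b\}$, each with mass $q$ at $b$.

Only $\mu_1$ charges $-a$, so $\mu_1(-a)\ge q$. Moreover,
$$\mu_2(y)=\frac{(1-q)(x+c)}{x-y}\ge\frac{(1-q)(x+c)}{x+a}=\mu_1(-a).$$
By Step 1, $\mu$ is good. In view of the reflected argument, we may assume from now on that
$$-\frac{qb}{1-q}<y<x<\frac{qa}{1-q}. \tag{8}$$

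*Step 3: Four points, with $p=q-q^2$.*

If $u,v\ge p$, there is nothing to prove. By reflection, assume $v<p$. Put $\gamma=(x-y)/(a+b)$, which is less than $q/(1-q)$ by (8). The measures
$$\mu+s\,(\delta_x-\delta_y+\gamma\delta_{-a}-\gamma\delta_b)$$
have total mass one and mean zero. For $s=-v$ and $s=p-v$:

- the extreme masses are at least $q-pq/(1-q)=p$;
- the mass at $x$ is $0$ or $p$;
- the mass at $y$ is at least $1-2q-p\ge p$.

Both laws belong to $\mathcal M_4(p)$, and $\mu$ lies between them.

*Step 4: Three points, with $p=\frac34q$.*

Reflect and rescale so that $a\le b=1$. Then $uy+vx=-q(1-a)\le0$, so $y=-r$ with $r>0$. By (8), the construction of Step 2 now gives
$$\mu=\theta_0\mu_x+(1-\theta_0)\mu_y,\qquad0<\theta_0<1.$$
Here $\mu_z$ is the zero-mean law on $\{-a,z,1\}$ with mass $q$ at $1$, and its mass at $-a$ is
$$A(z)=\frac{q+(1-q)z}{a+z}.$$
Since $a>c$, the function $A$ is increasing. The weighted average of $A(x)$ and $A(y)$ is $q$, so $A(x)\ge q$, and $\mu_x$ is good by Step 1.

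We will twice use the following fact.

(∗) *A zero-mean law on $\{-a,y,1\}$ with mass at least $q$ at $1$ and at least $p$ at $-a$ is good.*

If its mass at $y$ is at least $p$, it belongs to $\mathcal M_3(p)$. Otherwise, as its mass at $1$ is at most $\frac12$, its mass at $-a$ exceeds $\frac12-p\ge q$, and Step 1 applies.

Thus $\mu_y$ is good if $A(y)\ge p$. It is also good if $r\ge\varepsilon$, because the zero-mean laws on $\{-a,1\}$ and $\{y,1\}$ then belong to $\mathcal M_3(p)$.

It remains to treat $r<\varepsilon$ and $A(y)<p$. The latter inequality reads $pa>q-(1-q-p)r$. Combining it with $a\le1$ and with $r<\varepsilon$, respectively, gives
$$r>\frac{q}{4(1-q)},\qquad\tau:=a(1-p)>\frac{1-p}3+q>\frac13. \tag{9}$$

*Case 1: $x\ge\varepsilon r$.* By (8) and (9), $x<4r\le r/\varepsilon$. The zero-mean law on $\{y,x\}$ therefore belongs to $\mathcal M_3(p)$. Since $vx\le ur$, we can subtract its multiple $v\delta_x+(vx/r)\delta_y$ from $\mu$. The normalized remainder is good by Step 1.

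*Case 2: $x<\varepsilon r$.* Start from $\mu_x$ and increase the middle mass in (7) until one extreme mass equals $p$. Call the result $\mu'$, and put $\theta=v/\mu'(x)<\theta_0$. Then $\theta\mu'\le\theta_0\mu_x$, so
$$\mu=\theta\mu'+(1-\theta)\mu''$$
for a zero-mean law $\mu''$ on $\{-a,y,1\}$. Denote the masses of $\mu'$ and $\mu''$ at $(-a,1)$ by $(\alpha',\beta')$ and $(\alpha'',\beta'')$. We have $p\le\beta'<q<\beta''$.

If $\alpha'=p$, then $\mu'(x)>1-p-q\ge p$ and $\alpha''>q$, so both laws are good.

Otherwise, $\beta'=p<\alpha'$. The zero-mean condition for $\mu'$ gives
$$\alpha'=\frac{p+(1-p)x}{a+x}\le\frac{p+(1-p)\varepsilon^2}{a}=\frac p\tau, \tag{10}$$
because the first fraction increases in $x$ and $x<\varepsilon^2$. By (9), $\mu'(x)>1-4p\ge p$, so $\mu'\in\mathcal M_3(p)$. By (∗), it now suffices to prove that $\alpha''\ge p$.

Suppose that $\alpha''<p$. The zero-mean condition for $\mu''$ gives
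$$\beta''=\frac{\alpha''(a-r)+r}{1+r}<\frac{pa+(1-p)r}{1+r}\le\frac{pa+p}{1+\varepsilon}<p(1+\tau), \tag{11}$$
because the middle fraction increases in $r$ and $r<\varepsilon$. The law $\mu$ has mass $q=\frac43p$ at each extreme point. Thus (10) and (11) imply
$$\theta\Bigl(\frac1\tau-1\Bigr)>\frac13,\qquad(1-\theta)\tau>\frac13.$$
Adding the resulting lower bounds on $\theta$ and $1-\theta$ yields
$$1>\frac13\Bigl(\frac\tau{1-\tau}+\frac1\tau\Bigr)=\frac13\Bigl(\frac1{\tau(1-\tau)}-1\Bigr)\ge1.$$
This contradiction proves Lemma 1. ∎

### C. Optimality of the Reduction

**Theorem 2.** Let $g(t)=(t-1)^2$. In each of the following cases, there is a smooth convex $f$ with $f(1)=f'(1)=0$ such that $\kappa_\infty(q)>\kappa_k(p)$:

a) $k=2$ and $0<p\le q\le\frac13$;

b) $k=3$ and $p=cq$, where $c\in(\frac34,1]$ is fixed and $q$ is sufficiently small;

c) $k=4$ and $p=q-q^2/25$, where $q$ is sufficiently small;

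d) $k\ge2$ is any integer and $p=q=1/(k+1)$.

We first pass from laws to functions.

**Lemma 2.** Let $\mu$ be a zero-mean law on a finite set $S\not\ni0$, with all masses at least $q$. If $\mu$ is not a finite mixture of laws in $\mathcal M_k(p)$, then a function $f$ as in Theorem 2 exists.

*Proof:* Rescale so that $S\subset(-1,1)$. The laws in $\mathcal M_k(p)$ supported in $S$ form a compact set. By separation, there is $h\colon S\to\mathbb R$ whose integral is positive under $\mu$ and negative under each of these laws. Extend $h$ to a smooth, compactly supported function that vanishes near $0$. Put $\varphi=\pi^2/(1+\pi^2)$, where $\pi(x)=x\prod_{s\in S}(x-s)$.

We claim that, for some $N$,
$$\int(h-N\varphi)\,d\lambda\le0\quad\text{for all }\lambda\in\mathcal M_k(p)\text{ supported in }[-1,\infty). \tag{12}$$
These laws are supported in $[-1,1/p]$ and form a weakly compact set. If (12) fails at some $\lambda_N$ for every integer $N\geq 1$, take a subsequential limit $\lambda$. It is supported in $S\cup\{0\}$, and $\int h\,d\lambda\ge0$.

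If $\lambda\ne\delta_0$, its conditional law on $S$ belongs to $\mathcal M_k(p)$, which gives $\int h\,d\lambda<0$. Hence $\lambda=\delta_0$. Since every atom of $\lambda_N$ has mass at least $p$, the supports shrink to $\{0\}$ along the subsequence. But $h$ vanishes near $0$, contrary to the choice of $\lambda_N$. This proves (12).

The function $h-N\varphi$ has a bounded second derivative, so $f(t)=C(t-1)^2+(h-N\varphi)(t-1)$ is convex for large $C$. By (12), $\kappa_k(p)\le C$, whereas the pair associated with $\mu$ has ratio greater than $C$. ∎

*Proof of Theorem 2:* In each case we give a law $\mu$ to which Lemma 2 applies. A *component* means a law in $\mathcal M_k(p)$ that has positive weight in a supposed decomposition of $\mu$.

a) Let $\mu$ be uniform on $\{-1,-p,1+p\}$. A component charging $-p$ would have mass $p/(1+2p)<p$ at $1+p$.

b) Give the points $-\frac12$, $y=-\frac34q$, $x=-q^2$ and $1$ the masses $q,u,v,q$, chosen to form a zero-mean law. Then $(u,v)\to(\frac23,\frac13)$ as $q\to0$.

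Every component $\lambda$ charges $1$, the only positive point. Since $|x|,|y|<cq$, it also charges $-\frac12$, so it charges at most one of $x,y$. If it charges $y$, then $\lambda(1)=\frac12\lambda(-\frac12)+\frac34q\lambda(y)$. Otherwise we use $\lambda(1)\ge cq$. In both cases,
$$\lambda(1)\ge q\Bigl[\bigl(\tfrac c2+\tfrac34\bigr)\lambda(y)+c\,\lambda(x)\Bigr].$$
Averaging gives $1\ge\frac23c+\frac12+o(1)$, which is false for small $q$.

c) Put $s=q/4$. Give the points $-\frac12,\ z-s,\ z,\ z+s,\ 1$ the masses $q,\ \frac32q,\ 1-\frac92q,\ q,\ q$, where $z=-q/2+O(q^2)$ is chosen to make the mean zero.

The three inner points lie in $(-p,0)$. As in b), every component has masses $\alpha,\beta\ge p$ at $-\frac12$ and $1$. Let $w_\pm$ be its masses at $z\pm s$. Subtracting the zero-mean equations of the component and of $\mu$ gives
$$s\bigl(w_+-w_-+\tfrac q2\bigr)=(\alpha-q)\bigl(\tfrac12+z\bigr)-(\beta-q)(1-z).$$
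Both $\alpha$ and $\beta$ average to $q$, so $|\alpha-q|$ and $|\beta-q|$ each average to at most $2(q-p)$. The absolute value of the right side thus averages to at most $3(q-p)$.

The components charging $z$ have total weight at least $1-\frac92q$. In each of them, at most one of $w_\pm$ is nonzero, so $|w_+-w_-+\frac q2|\ge p-\frac q2$. Therefore
$$\tfrac3{25}q^2\ge\bigl(1-\tfrac92q\bigr)\tfrac q4\bigl(p-\tfrac q2\bigr)=\tfrac18q^2+O(q^3),$$
which is false for small $q$.

d) We construct $n$-point sets $S_n\subset[-1,1]$ whose uniform law has mean zero and has no component other than itself in $\mathcal M_n(1/n)$. Take $S_1=\{0\}$ and $S_2=\{-1,1\}$. For $n\ge3$, set
$$S_n=\Bigl\{-\frac{n+2}{2n},\,1\Bigr\}\cup T,\qquad T=\Bigl\{\frac{s-2}{4n}:s\in S_{n-2}\Bigr\}\subset\Bigl(-\frac1n,0\Bigr).$$
As in b), every component charges both extreme points. These masses are at least $1/n$ and average to $1/n$, so they equal $1/n$. The conditional law of each component on $T$ then has mean $-1/(2n)$, and its nonzero masses are at least $1/(n-2)$. By induction it is uniform. Now take $n=k+1$. ∎

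**Remark 3.** Part a) shows that the binary reduction of [3] has no counterpart under a mass constraint. Part d) shows that no fixed alphabet size computes $\kappa_\infty(q)$ exactly for all $f,g,q$. Some gap in (4) is therefore unavoidable.

## III. Fixed Reference Measure

A condition on the shapes of $f$ and $g$ gives exact results for each individual $Q$. In this section, $f$ and $g$ are convex and twice continuously differentiable on $(0,\infty)$, with $f(1)=g(1)=0$ and $g''>0$. We write $\psi=f''/g''$.

Fix $Q$ with $q=Q_{\min}\in(0,\frac12]$, and choose a letter of mass $q$. For $s\in[0,1]$, let $P_s$ give this letter mass $s$ and be proportional to $Q$ elsewhere. Then
$$D_f(P_s\|Q)=d_f(s):=q\,f\Bigl(\frac sq\Bigr)+(1-q)\,f\Bigl(\frac{1-s}{1-q}\Bigr).$$
The function $d_g$ decreases strictly on $[0,q]$ and increases strictly on $[q,1]$.

### A. Basic Tool

**Theorem 3.** Let $\psi$ be nondecreasing, and let $D_g(P\|Q)=\ell<\infty$.

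a) There is a unique $s_+\in[q,1]$ with $d_g(s_+)=\ell$, and
$$D_f(P\|Q)\le d_f(s_+). \tag{13}$$

b) If $\ell\le d_g(0)$, let $s_-\in[0,q]$ solve $d_g(s_-)=\ell$. Then
$$D_f(P\|Q)\ge d_f(s_-). \tag{14}$$

c) If $\ell>d_g(0)$ and $\psi$ is strictly increasing, the minimum of $D_f(\cdot\|Q)$ subject to $D_g(\cdot\|Q)=\ell$ is attained. Every minimizer has at most one letter with $0<Z<\max Z$.

If $\psi$ is nonincreasing, (13) and (14) are reversed. They hold with equality for $P_{s_+}$ and $P_{s_-}$, respectively.

We use the following form of the Karlin–Novikoff cut criterion [13].

**Lemma 3.** Let $V,W\ge0$ be continuous on $(0,\infty)$, with $\int Vg''=\int Wg''<\infty$. Put $\Delta=W-V$, and suppose that there are no $t_1<t_2$ with $\Delta(t_1)>0>\Delta(t_2)$. If $\psi$ is nondecreasing, then $\int Vf''\le\int Wf''$. The inequality is reversed if $\psi$ is nonincreasing. It is strict if $\psi$ is strictly monotone, $\Delta\not\equiv0$ and the integrals are finite.

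*Proof:* We have $\int\Delta^+g''=\int\Delta^-g''<\infty$. Unless $\Delta\equiv0$, there is $t_0>0$ such that $\Delta\le0$ to its left and $\Delta\ge0$ to its right. For nondecreasing $\psi$,
$$\int\Delta^-f''\le\psi(t_0)\int\Delta^-g''=\psi(t_0)\int\Delta^+g''\le\int\Delta^+f''.$$
Add $\int\min\{V,W\}f''$ to both sides. The other assertions follow from the same chain. ∎

*Proof of Theorem 3:* Define
$$U(t)=\mathbb E(Z-t)^+,\qquad L(t)=\mathbb E(t-Z)^+,\qquad V_P(t)=U(t)-(1-t)^+=L(t)-(t-1)^+.$$
Taylor's formula and Tonelli's theorem give the standard representation (cf. [2, Section VII])
$$D_f(P\|Q)=\int_0^\infty V_P(t)f''(t)\,dt. \tag{15}$$
Every event of positive probability has probability at least $q$. Hence, for $0\le t_1<t_2$,
$$U(t_2)>0\ \Longrightarrow\ U(t_1)\ge U(t_2)+q(t_2-t_1), \tag{16}$$
$$L(t_1)>0\ \Longrightarrow\ L(t_2)\ge L(t_1)+q(t_2-t_1). \tag{17}$$

a) For $s\ge q$, the function $U$ of $P_s$ is $U_s(t)=\max\{1-t,\,s-qt,\,0\}$. Taking $t_1=0$ in (16) gives $U\le U_1$. Thus $\ell\le d_g(1)$, and $s_+$ exists.

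If $U_s(t_1)>U(t_1)$, then $U(t_1)<s-qt_1$, because $U(t)\ge(1-t)^+$. If $U_s(t_2)<U(t_2)$, then $U(t_2)>\max\{s-qt_2,0\}$. For $t_1<t_2$, these two statements together contradict (16). Lemma 3 therefore applies with $V=V_P$ and $W=V_{P_{s_+}}$.

b) For $s\le q$, the function $L$ of $P_s$ is $L_s(t)=\max\{t-1,\,qt-s,\,0\}$. Suppose that $L(t_1)>L_s(t_1)$ and $L(t_2)<L_s(t_2)$ with $t_1<t_2$. Then $L(t_1)>\max\{qt_1-s,0\}$ and $L(t_2)<qt_2-s$, contrary to (17). Lemma 3 applies with $V=V_{P_{s_-}}$ and $W=V_P$.

c) Here $g(0)<\infty$. Since $f''\le\psi(1)g''$ on $(0,1]$, also $f(0)<\infty$. Both divergences are then continuous on the simplex, so a minimizer $P$ exists.

Suppose that three letters have likelihood ratios $0<z_1\le z_2<z_3$. For small $\eta>0$, form $P'$ by moving mass $\theta\eta$ from the first letter and $(1-\theta)\eta$ from the third to the second. By strict convexity, $D_g$ increases at $\theta=1$ and decreases at $\theta=0$. Choose $\theta\in(0,1)$ so that it is unchanged.

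The derivative of $V_{P'}-V_P$ is the difference of the two distribution functions of $Z$. It is successively nonnegative, nonpositive and nonnegative. The function $V_{P'}-V_P$ vanishes near $0$ and near $\infty$, so it is first nonnegative and then nonpositive, and it is not identically zero. Lemma 3 gives $D_f(P'\|Q)<D_f(P\|Q)$, a contradiction. ∎

**Remark 4.** In c), each choice of the zero set and the exceptional letter leaves at most one candidate, since $D_g$ is strictly monotone in the exceptional ratio. The minimum cannot be expressed through $Q_{\min}$ alone. For example, $\chi^2(P\|Q)\ge e^{D(P\|Q)}-1$, with equality exactly when $P=Q(\cdot\,|B)$ for some set $B$. At $D(P\|Q)=\log\frac1w$, this bound is attained if and only if some set has $Q$-mass $w$.

**Remark 5.** For uniform $Q$, extremizers of these shapes are known from Harremoës and Topsøe [14], Cîrtoaje's equal variable method [15], and Gu and Polyanskiy [16]. Theorem 3 allows arbitrary $Q$ on a finite alphabet.

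### B. The Best Constant for a Given $Q$

**Corollary 1.** If $\psi$ is monotone, then
$$\sup_{P\ne Q}\frac{D_f(P\|Q)}{D_g(P\|Q)}=\sup_{s\in I}\frac{d_f(s)}{d_g(s)},$$
where $I=(q,1]$ for nondecreasing $\psi$, and $I=[0,q)$ for nonincreasing $\psi$.

*Proof:* The measures $P_s$ give one inequality. Theorem 3 gives the other, except when $\psi$ is nonincreasing and $\ell=D_g(P\|Q)>d_g(0)$.

In that case, put $\lambda=d_g(0)/\ell<1$ and $\Delta=\lambda V_P-V_{P_0}$. On $(0,1]$, the function $\Delta(t)/t=\lambda L(t)/t-q$ is nondecreasing, since $L$ is convex and $L(0)=0$. On $[1,\frac1{1-q}]$, $\Delta$ is nondecreasing, since $V_{P_0}$ has slope $-(1-q)$ and $\mathbb P[Z>1]\le1-q$. Beyond this interval, $\Delta\ge0$. Lemma 3 yields $\lambda D_f(P\|Q)\le d_f(0)$. ∎

**Remark 6.** This linear consequence is essentially an instance of the half-convex Jensen inequality of Cîrtoaje and Baiesu [17]. For the two directions of relative entropy, the constant was found in [10]. The contribution of this section is the nonlinear Theorem 3.

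### C. Relationships Among $D(P\|Q)$, $D(Q\|P)$ and $\chi^2(P\|Q)$

For any two power divergences, $\psi$ is a multiple of a power of $t$. Theorem 3 thus also compares any two Rényi divergences of finite positive orders. Below, $d(\cdot\|\cdot)$ is the binary relative entropy.

**Corollary 2.** The following bounds are attained for every $Q$ with $Q_{\min}=q$.

a) With $\delta=\sqrt{q(1-q)\chi^2(P\|Q)}$,
$$d(q+\delta\,\|\,q)\le D(P\|Q)\le d(q-\delta\,\|\,q),$$
where the upper bound requires $\delta\le q$. For all $P$,
$$D(P\|Q)\le\Bigl(\frac{1-q}q\log\frac1{1-q}\Bigr)\chi^2(P\|Q). \tag{18}$$

b) If $D(P\|Q)=d(s\|q)$ with $s\in[q,1]$, and $0<\theta<1$, then
$$D(Q\|P)\ge d(q\|s),\qquad\mathbb E[Z^\theta]\le s^\theta q^{1-\theta}+(1-s)^\theta(1-q)^{1-\theta}. \tag{19}$$

*Proof:* In a), take $f=t\log t$ and $g=(t-1)^2$. In b), take $g=t\log t$, with $f=-\log t$ or $f=1-t^\theta$. Each $\psi$ is decreasing, so Theorem 3 applies.

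For (18), use Corollary 1. The second derivative of $d(s\|q)$ is $1/(s(1-s))$, which decreases on $(0,q]$. By Taylor's formula, $d(s\|q)/(s-q)^2$ is therefore largest on $[0,q)$ at $s=0$. ∎

**Remark 7.** The constant in (18) is strictly below the constant $1$ of [1, Theorem 2]. One measure, $P_s$, attains all the bounds in (19). It therefore minimizes $\operatorname{Cov}(Z,\log Z)$ and every $\operatorname{Cov}(Z^\theta,Z^{1-\theta})$ at a given relative entropy. This extends the optimal nonlinear log-Sobolev inequalities of [16, Theorem 1] from the uniform distribution to resampling from any $Q$ on a finite alphabet.

### D. Density Matrices

For density matrices $\rho,\sigma$, put $U(t)=\operatorname{Tr}(\rho-t\sigma)_+$ and $L(t)=\operatorname{Tr}(t\sigma-\rho)_+$. Then (15) defines the $f$-divergence of Hirche and Tomamichel [18]. By Frenkel's formula [19], the choices $f=t\log t$ and $f=-\log t$ give the Umegaki relative entropies $D(\rho\|\sigma)$ and $D(\sigma\|\rho)$.

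**Corollary 3.** Let $\sigma$ have smallest eigenvalue $q\in(0,\frac12]$. Parts a) and b) of Theorem 3, and their reversed forms, hold for these divergences and are attained. In particular, $D(\rho\|\sigma)=d(s\|q)$ with $s\ge q$ implies $D(\sigma\|\rho)\ge d(q\|s)$.

*Proof:* As before, $U$ is continuous, $U(0)=1$, $U(t)\ge(1-t)^+$ and $U(t)-L(t)=1-t$. If $U(t_2)>0$, the projector $\Pi$ onto the positive part of $\rho-t_2\sigma$ is nonzero, and
$$U(t_1)\ge\operatorname{Tr}\Pi(\rho-t_1\sigma)=U(t_2)+(t_2-t_1)\operatorname{Tr}\Pi\sigma\ge U(t_2)+q(t_2-t_1).$$
This is (16), and (17) follows in the same way. The proofs of a) and b) used only these properties. Equality holds for the diagonal states corresponding to $P_{s_\pm}$ in an eigenbasis of $\sigma$. ∎

**Remark 8.** The last assertion of Corollary 3 strengthens the optimal linear inequality of [10, Theorem 3.1] to a bound that is exact at every value of $D(\rho\|\sigma)$.
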